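# Symmetric Coupling Constraints in Hilbert Space: Solvability of Variational Inequalities without Compactness

Claude

*Autonomous unpublished manuscript*

## 1. STATEMENT OF THE PROBLEM

Let $H$ be a real Hilbert space, and let $\Omega\subset H$ be a nonempty bounded closed convex set. Given an operator $F$, a vector $b\in H$, and a function $g:\Omega\times\Omega\to\mathbb R$, we seek a point $v^*\in\Omega$ such that

$$g(v^*,v^*)\le0,\qquad \langle F(v^*)-b,\,w-v^*\rangle\ge0\quad\forall w\in K(v^*),\tag{1.1}$$

where $K(v)=\{w\in\Omega\mid g(v,w)\le0\}$. We write $h(v)=g(v,v)$ and call $D=\{v\in\Omega\mid h(v)\le0\}$ the feasible set. Differentiability of $g$ is not assumed, so a finite system of constraints can be replaced by its maximum.

We call $g$ *regular* if it is Lipschitz, is convex in $w$, and satisfies the uniform Slater condition

$$\exists\,\delta>0\quad\forall v\in\Omega\quad\exists\,w\in\Omega:\qquad g(v,w)\le-\delta.\tag{1.2}$$

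Antipin [1] studied problem (1.1) in $\mathbb R^n$ for *symmetric* functions, $g(v,w)=g(w,v)$. Assuming also that $h$ is convex and $F$ is monotone, he reduced it to a saddle problem. He proposed treating a general constraint by discarding its antisymmetric part. Related finite-dimensional results concern positive semidefinite bilinear constraints [2] and reproducible constraint maps [3, 4].

In finite dimensions, Kakutani's theorem solves (1.1) for every regular $g$ and continuous $F$, so symmetry plays no part in existence. In infinite dimensions, even the feasible set of a regular constraint can be empty. Indeed, every noncompact $\Omega$ has a Lipschitz self-map $T$ with $\inf|v-Tv|>0$ [5, 6], and one can take $g(v,w)=|w-Tv|-\delta$ with small $\delta$. The existence theorems known to us therefore use order [7], contractive dependence of the projection onto $K(v)$ on $v$ [8, 9], or compactness. A general form of the last assumption is weak Mosco continuity of $K$ [10].

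We ask whether symmetry alone, without convexity of $h$, can replace these assumptions. The answer has four parts.

1. A regular symmetric constraint always has feasible points. If $F$ has a $C^1$ potential that is bounded below on $\Omega$, then (1.1) is solvable for a dense $G_\delta$ set of right-hand sides $b$ (Theorem 1). It need not be solvable for all $b$.
2. Uniformity in (1.2) is essential. There is a symmetric Lipschitz constraint, convex in $w$, that satisfies the Slater condition at every $v$ and has no feasible point (Theorem 2).
3. Let $\dim H=\infty$, let $F$ be of class $C^1$ and bounded on bounded sets, and let $k$ be an antisymmetric $C^2$ function. Consider all regular constraints $s+k$ with $s$ symmetric and convex in $w$. Generic solvability holds for all of them if and only if $F$ is potential and $\nabla_wk(v,v)\equiv0$ (Theorem 3).
4. For a regular symmetric constraint and a Lipschitz potential operator, a controlled process converges in norm to an exact solution of a problem whose right-hand side lies within a prescribed distance of $b$ (Theorem 4).

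## 2. A MODEL PROBLEM

Let $H=L^2(0,1)\times\mathbb R$, $v=(y,z)$, and

$$\Omega=\{|y|\le1/2,\ \ 1/2\le z\le3\},\qquad g(v,w)=1-\langle v,w\rangle .$$

This constraint is symmetric and regular, since $g(v,(0,3))\le-1/2$. Its feasible set is $\{v\in\Omega\mid |v|\ge1\}$.

If $e_n$ are orthonormal, then the feasible points $(e_n/2,\sqrt3/2)$ converge weakly to an infeasible point. Thus $h$ is not convex, and $K$ is not weakly Mosco continuous. For $v=(0,z)$ with $z\le2$, the projection of the origin onto $K(v)$ is $(0,1/z)$, so the contraction hypothesis fails as well.

Even here one cannot expect solvability for every $b$. Take the positive definite self-adjoint operator $F(y,z)=((1-t/2)y(t),\,z)$ and $b=((1-t)/8,\,0)$. A solution would satisfy the Kuhn–Tucker relation

$$F(v)-b-pv+(\nu y,\zeta)=0,\qquad p,\nu,\zeta\ge0,$$

with multipliers $p$, $\nu$, $\zeta$ for the constraints $g\le0$, $|y|\le1/2$, $z\le3$. The bound $z\ge1/2$ is inactive on $D$.

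The last coordinate gives $p\ge1$. Hence $|v|=1$, $\zeta=0$, $p=1$, and

$$(\nu-t/2)\,y(t)=(1-t)/8 .$$

For $\nu<1/2$ this equation has no solution in $L^2$. For $\nu\ge1/2$ it gives $|y|\le1/4$, which is incompatible with $\nu>0$. Therefore the problem has no solution.

## 3. SYMMETRIC FUNCTIONS AND EXISTENCE OF SOLUTIONS

Let $d>0$ be an upper bound for the diameter of $\Omega$. We write $a^+=\max\{a,0\}$ and

$$h'(v;u)=\limsup_{t\downarrow0}\frac{h(v+tu)-h(v)}t .$$

A symmetric function that is convex in one argument is convex in the other. Applying convexity in each argument in turn, we obtain the following statement.

**Property 1.** *If $g$ is symmetric and convex in $w$, then for $v,w\in\Omega$ and $0\le t\le1$,*

$$h(v+t(w-v))\le(1-t)^2h(v)+2t(1-t)g(v,w)+t^2h(w).\tag{3.1}$$

*In particular,*

$$h'(v;w-v)\le2\,(g(v,w)-h(v)).\tag{3.2}$$

For differentiable $g$, inequality (3.2) also follows from Antipin's identity $\nabla h(v)=2\nabla_wg(v,v)$ [1, Property 2].

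We use two classical results.

- *Ekeland's principle* [11]. If $\psi$ is continuous and bounded below on $\Omega$, $v\in\Omega$, and $\lambda>0$, then some $u\in\Omega$ satisfies $\psi(u)+\lambda|u-v|\le\psi(v)$ and minimizes $\psi+\lambda|\cdot-u|$ on $\Omega$.
- *Asplund's theorem* [12]. A continuous convex function on $H$ is Fréchet differentiable on a dense $G_\delta$ set.

The passage from the second result to generic attainment of minima is standard (cf. [13]); we include it for completeness.

**Theorem 1.** *Let $g$ be symmetric and regular. Then $D\ne\emptyset$, and*

$$\operatorname{dist}(v,D)\le\frac d{2\delta}\,h(v)^+\qquad\forall v\in\Omega.\tag{3.3}$$

*If, in addition, $F=\nabla f$, where $f$ is continuously differentiable near $\Omega$ and bounded below on $\Omega$, then problem* (1.1) *is solvable for all $b$ in a dense $G_\delta$ subset of $H$.*

**Proof.** Apply Ekeland's principle to $\psi=h^+$ with $0<\lambda<2\delta/d$. If the resulting point $u$ had $h(u)>0$, then (3.2) would give

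$$2g(u,w)\ge h'(u;w-u)\ge-\lambda d>-2\delta\qquad\forall w\in\Omega,$$

contrary to (1.2). Hence $u\in D$ and $\lambda|u-v|\le h(v)^+$. Letting $\lambda\to2\delta/d$, we obtain (3.3).

The function

$$\varphi(b)=\sup_{v\in D}\{\langle b,v\rangle-f(v)\}$$

is therefore finite, convex, and Lipschitz. Let $b$ be a point of Fréchet differentiability, and put $v^*=\nabla\varphi(b)$. Choose $v_n\in D$ attaining the supremum to within $\varepsilon_n\to0$. Then $\varphi(b+u)\ge\varphi(b)+\langle u,v_n\rangle-\varepsilon_n$ for all $u$. Taking $u$ of length $\tau$ in the direction of $v_n-v^*$, we find

$$\tau|v_n-v^*|\le\varepsilon_n+o(\tau),$$

where $o(\tau)$ does not depend on $n$. Thus $v_n\to v^*$. Since $D$ is closed, $v^*$ minimizes $f-\langle b,\cdot\rangle$ on $D$.

Let $g(v^*,w)<0$. Then $v^*+t(w-v^*)\in D$ for small $t>0$. This follows from continuity if $h(v^*)<0$, and from (3.2) if $h(v^*)=0$. Consequently, $\langle F(v^*)-b,w-v^*\rangle\ge0$. By convexity and (1.2), such points $w$ are dense in $K(v^*)$. Hence $v^*$ solves (1.1). □

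Note that symmetry entered the proof only through (3.2).

Applying the theorem to $g$ minus a constant, we obtain

$$\inf_{v\in\Omega}g(v,v)\le\sup_{v\in\Omega}\,\inf_{w\in\Omega}g(v,w)\tag{3.4}$$

for every symmetric Lipschitz function that is convex in $w$. On a compact set, (3.4) follows from Kakutani's theorem without symmetry, and the infimum on the left is attained. We now show that weak compactness does not ensure attainment.

## 4. A SYMMETRIC CONSTRAINT WITHOUT FEASIBLE POINTS

The constraint will be the sum of a bilinear form, which is positive on the diagonal except at the origin, and a term that excludes the origin.

### 4.1. A Cone of Analytic Functions

Let $I=[5,6]$ and $H=L^2(I\cup-I)$, with independent variable $x$. Denote by $\Gamma$ the closure in $H$ of the Laurent polynomials with nonnegative coefficients. This is a closed convex cone, invariant under multiplication by $x$ and by $1/x$. Its elements satisfy $|v(-x)|\le v(x)$ almost everywhere on $I$. Hence

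$$\Omega=\Big\{v\in\Gamma\ \Big|\ \int_Iv^2\le4\Big\}$$

is bounded, closed, and convex.

Suppose that such Laurent polynomials $v_n$ converge to $v$ in $H$. Each $v_n$ is nonnegative and convex on $I$, so its value at a point does not exceed its mean over any subinterval centered there. Thus the $v_n$ are uniformly bounded on compact subsets of $(5,6)$. For complex $z$ we have $|v_n(z)|\le v_n(|z|)$. By Montel's theorem, $v$ agrees almost everywhere with a function holomorphic in the annulus $5<|z|<6$. The identity theorem now gives the following.

**Property 2.** *If $v\in\Gamma$ and $v\ne0$, then $\int_{-I}v^2>0$.*

### 4.2. Truncation of a Separately Convex Function

For $u,w\in H$, set

$$B(u,w)=\int_I(uw+u+w),\qquad q(u)=B(u,u),$$

$$Q(u,w)=\max\Big\{1-B(u,w),\ \ \big(q(u)-\tfrac12\big)^+\big(q(w)-\tfrac12\big)^+-\tfrac14\Big\}.$$

The function $Q$ is symmetric, convex in each argument, and Lipschitz on bounded sets. Moreover,

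$$q(u)=q(w)\quad\Longrightarrow\quad Q(u,w)\ge0.\tag{4.1}$$

Indeed, if the common value is at least $1$, then the second entry of the maximum is nonnegative. Otherwise the first entry is nonnegative, because $2B(u,w)\le q(u)+q(w)$.

We now truncate $Q$ on one side of the surface $q(u)=q(w)$. The device is modeled on Šverák's truncation of the determinant to matrices of a given index [14]. Put

$$P(u,w)=\begin{cases}Q(u,w),&q(u)\le q(w),\\ Q(u,w)^+,&q(u)\ge q(w).\end{cases}$$

The definition is consistent by (4.1). For fixed $u$, the set $\{w\mid Q(u,w)<0\}$ is convex and misses the surface $q(w)=q(u)$, so it lies on one side of this surface. Hence $P(u,\cdot)$ coincides everywhere either with $Q(u,\cdot)$ or with $Q(u,\cdot)^+$. The same argument applies for fixed $w$, and we arrive at the next assertion.

**Property 3.** *The function $P$ is convex in each argument and Lipschitz on bounded sets, and $P\le Q^+$.*

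We need three further facts. First, for $u\in\Gamma$ and $\lambda>0$, direct expansion gives

$$B(u,\lambda u)^2-q(u)q(\lambda u)=(1-\lambda)^2\Big(\int_Iu\Big)^2 .$$

Since $(q_1-\frac12)(q_2-\frac12)\le(\sqrt{q_1q_2}-\frac12)^2$ for $q_1,q_2\ge\frac12$, it follows that

$$B(u,\lambda u)=1\quad\Longrightarrow\quad q(u)q(\lambda u)\le1,\qquad Q(u,\lambda u)\le0.\tag{4.2}$$

Second, if $u,w\in\Gamma$ and $u\le w$ on $I$, then

$$B(xu,w)\ge\int_I(5u^2+6u)=B(u,5u)\ge3q(u).\tag{4.3}$$

Third, for the same $u$ and $w$ we have $B(xw,u)-B(xu,w)=\int_I(x-1)(w-u)\ge0$. Therefore

$$u\le w\text{ on }I,\quad q(u)\le\tfrac12,\quad Q(xu,w)\le0\quad\Longrightarrow\quad P(xu,w)+P(xw,u)\le0.\tag{4.4}$$

### 4.3. The Constraint

**Theorem 2.** *On the set $\Omega$ of Section* 4.1*, the function*

$$g(v,w)=\int_{-I}vw+P(xv,w)+P(xw,v)$$

*is symmetric, Lipschitz, and convex in $w$. For each $v\in\Omega$ there is a $w\in\Omega$ with $g(v,w)<0$, and yet $g(v,v)>0$ for all $v\in\Omega$.*

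**Proof.** The first assertion follows from Property 3. For $v\in\Gamma$ we have $q(xv)\ge q(v)$, and so $P(xv,v)\ge0$. By Property 2, $g(v,v)>0$ for $v\ne0$. Also, $g(0,0)=2$.

It remains to choose $w$ for a given $v\in\Omega$.

Suppose first that $q(xv)\le1/2$, and take $w\equiv2$. Then $P(xv,w)=-1/4$ and $P(xw,v)\le0$, while

$$\int_{-I}vw\le2\int_Iv\le\frac{q(xv)}5\le\frac1{10}.$$

Thus $g(v,w)<0$.

Now let $q(xv)>1/2$, so that $v\ne0$. We take $w=\lambda xv$ or $w=\lambda v/x$ with $\lambda>0$. In either case $w\in\Gamma$, and $\int_{-I}vw<0$ by Property 2, since $x<0$ on $-I$. It therefore suffices to ensure that $w\in\Omega$ and that (4.4) applies to the pair $v,w$ in one of the two orders.

*Case 1: $B(xv,xv/5)\le1$.* Choose $\lambda\ge1/5$ with $B(xv,\lambda xv)=1$, and put $w=\lambda xv$. Then $v\le w$ on $I$. By (4.2), $Q(xv,w)\le0$ and $q(w)<2$, so $w\in\Omega$. By (4.3), $q(v)\le1/3$. Thus (4.4) applies.

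*Case 2: $B(xv,xv/5)>1$ and $B(v,5v)\le1$.* Put $w=xv/5$. Then $v\le w\le6v/5$ on $I$. Hence $q(v)\le1/3$ and $q(w)\le(6/5)^2/3<1/2$. Consequently, $w\in\Omega$ and $Q(xv,w)\le0$, and (4.4) applies.

*Case 3: $B(v,5v)>1$.* Put $w=\lambda v/x$ with $0<\lambda<5$. Then $w\le v$ on $I$, so $w\in\Omega$. We choose $\lambda$ as follows.

- If $\int_Iv<1$, require $B(\lambda v,v)=1$. Then (4.2) and (4.3) give $Q(xw,v)\le0$ and $q(w)\le1/3$.
- If $\int_Iv\ge1$, take $\lambda$ so small that $q(\lambda v)\le1/2$. Then $B(xw,v)\ge1$, whence $Q(xw,v)\le0$; also $q(w)\le1/2$.

In both situations, (4.4) applies with $w$ as the smaller function. □

For each $\eta>0$, the constraint $g\le\eta$ is regular and has feasible points by Theorem 1. These nested feasible sets have empty intersection, although they all lie in one weakly compact set.

## 5. THE LIMITS OF SYMMETRIZATION

Following [1, Section 4], write $g=s+k$, where $s$ is symmetric and $k(v,w)=-k(w,v)$. We determine for which smooth $F$ and $k$ the generic solvability in Theorem 1 persists.

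### 5.1. An Auxiliary Vector Field

Let $H_1=\mathbb R^2\times L^2(\mathbb R)$. For $y=(\xi,\tau,x)\in H_1$, put $Jy=(\tau,-\xi,0)$.

**Lemma 1.** *There exist a nonempty bounded closed convex set $Y\subset H_1$, a smooth function $\Phi$ with bounded first and second derivatives on $Y$, and $c>0$ such that for each $y\in Y$ some $\hat y\in Y$ satisfies*

$$\langle\nabla\Phi(y)+Jy,\ \hat y-y\rangle\le-c.\tag{5.1}$$

**Proof.** As in [5, 6], we push the zero of a vector field to infinity along a bounded curve. The additional task is to confine the nonpotential part of the field to two dimensions.

*The tube.* Let $R=100$. Let $\gamma(\theta)\in L^2(\mathbb R)$ be the function $t\mapsto\exp(-(t-\theta)^2/R^2)$, scaled to have norm $R$. Then

$$\langle\gamma(\theta),\gamma(\theta')\rangle=R^2e^{-(\theta-\theta')^2/(2R^2)},\qquad|\gamma'|=1,\qquad|\gamma''|=\sqrt3/R .$$

In particular, $|\gamma(\theta)-\gamma(\theta')|>10$ if $|\theta-\theta'|\ge11$.

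If $|x-\gamma(\theta_0)|<5$, the function $\frac12|x-\gamma(\theta)|^2$ can therefore attain its minimum only in $[\theta_0-11,\theta_0+11]$. On this interval $|x-\gamma(\theta)|<16$, so its second derivative $1-\langle x-\gamma,\gamma''\rangle$ lies in $[1/2,3/2]$. Thus each $x$ in the open tube of radius $5$ about the curve has a unique nearest point $\gamma(\theta(x))$.

By the implicit function theorem, $\theta(x)$ is smooth, and

$$\nabla\theta=\lambda\gamma'(\theta),\qquad\lambda=\big(1-\langle x-\gamma(\theta),\gamma''(\theta)\rangle\big)^{-1}\in[2/3,\,2].$$

This formula shows that the derivatives of $\theta$ of each positive order are bounded. Put $r=|x-\gamma(\theta)|$. For $r>0$, the vector $\nabla r=(x-\gamma(\theta))/r$ is a unit vector orthogonal to $\gamma'(\theta)$.

*A field without zeros.* Choose smooth functions $\chi_0,\chi_1,\chi:\mathbb R\to[0,1]$ and $\beta:\mathbb R\to\mathbb R$ as follows:

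- $\chi_0=1$ on $(-\infty,1]$, and $\chi_0=0$ on $[4/3,\infty)$;
- $\chi_1=1$ on $[2,3]$, and $\chi_1=0$ outside $(5/3,4)$;
- $\chi=0$ on $(-\infty,0]$, and $\chi=1$ on $[1,\infty)$;
- $\beta$ is nondecreasing, constant on $(-\infty,1/2]$, and zero on $[3,\infty)$, with $\beta'\ge2R$ on $[1,2]$.

In the tube, put

$$p_+=\sqrt{3R}\,\chi_1(r)\chi(\theta),\qquad p_-=\sqrt{3R}\,\big(\chi_0(r)+\chi_1(r)\chi(-\theta)\big),$$

$$u_1=(p_+-p_-)\sin\theta,\qquad u_2=(p_++p_-)\cos\theta .$$

Extend $u_1$, $u_2$, and $\beta(r)$ by zero outside the tube. These are bounded smooth functions on $L^2(\mathbb R)$ with bounded derivatives. Since $p_+p_-\equiv0$, we have

$$u_2\nabla u_1-u_1\nabla u_2=\alpha\nabla\theta,\qquad\alpha=p_+^2-p_-^2 .$$

Let $\phi(x)=\frac12|x-\gamma(0)|^2+\beta(r)$ and $V=\nabla\phi+u_2\nabla u_1-u_1\nabla u_2$. In the tube,

$$\langle V,\gamma'(\theta)\rangle=\theta e^{-\theta^2/(2R^2)}+\lambda\alpha,\tag{5.2}$$

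$$\langle V,\nabla r\rangle\ge r+\beta'(r)-\min\{|\theta|,2R\}\qquad(r>0).\tag{5.3}$$

We claim that $|V|\ge1$ everywhere.

- If $r\le1$, then $\alpha=-3R$, and (5.2) is at most $-R$.
- If $1\le r\le2$, or if $2\le r\le3$ and $|\theta|\le1$, then the right-hand side of (5.3) is at least $1$.
- If $2\le r\le3$ and $|\theta|\ge1$, then $\alpha=3R\operatorname{sign}\theta$, and (5.2) has modulus at least $2R$.
- If $r\ge3$, then $V=x-\gamma(0)+\alpha\nabla\theta$ and $\alpha\theta\ge0$. Hence $\langle x-\gamma(0),\alpha\nabla\theta\rangle\ge0$, and $|V|\ge|x-\gamma(0)|\ge3$.
- Outside the tube, $|V|=|x-\gamma(0)|\ge5$.

*The function $\Phi$.* Put $\Phi(y)=\phi(x)+\xi u_1(x)+\tau u_2(x)$. Then $\nabla\Phi+Jy=(n,W)$, where

$$n=(u_1+\tau,\ u_2-\xi),\qquad W=V+(\xi-u_2)\nabla u_1+(\tau+u_1)\nabla u_2 .$$

Since $|V|\ge1$ and $\nabla u_1$, $\nabla u_2$ are bounded, $|n|+|W|\ge c$ for some constant $c>0$.

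Let $Y$ be the product of the disc $|(\xi,\tau)|\le1+\sup|(u_1,u_2)|$ and the ball $|x-\gamma(0)|\le2R+6$. We minimize the left-hand side of (5.1) over each factor.

Since $\langle n,(\xi,\tau)\rangle=\langle n,(u_2,-u_1)\rangle$, the disc contributes at most $-|n|$. If $|x-\gamma(0)|\le2R+5$, a unit step from $x$ stays in the ball, so the ball contributes at most $-|W|$. Otherwise $x$ is outside the tube and $W=x-\gamma(0)$, and the choice $\hat x=\gamma(0)$ contributes $-|W|^2\le-|W|$. This proves (5.1). □

### 5.2. A Criterion for Generic Solvability

Fix an antisymmetric function $k$ on $H\times H$. We call a pair $(\Omega,s)$ *admissible* if $s$ is symmetric and convex in $w$ on $\Omega\times\Omega$, and $g=s+k$ is regular there.

**Theorem 3.** *Let $\dim H=\infty$. Let $F:H\to H$ be continuously Fréchet differentiable and bounded on bounded sets, and let $k$ be antisymmetric and twice continuously Fréchet differentiable. The following are equivalent:*

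(i) *$F$ is a potential operator, and $\nabla_wk(v,v)=0$ for all $v$;*

(ii) *for every admissible pair, problem* (1.1) *with $g=s+k$ is solvable for a dense $G_\delta$ set of vectors $b$;*

(iii) *for every admissible pair, this problem is solvable for a dense set of vectors $b$.*

*If* (i) *fails, then a pair violating* (iii) *can be chosen with $s$ smooth and regular.*

**Proof.** Assume (i), and put $w_t=v+t(w-v)$. We have $h(v)=s(v,v)$ and $k(v,w_t)=o(t)$. Apply (3.2) to $s$ and use the convexity of $g$ in $w$:

$$h'(v;w-v)\le\frac2t\big(g(v,w_t)-k(v,w_t)-h(v)\big)\le2\,(g(v,w)-h(v))+o(1).$$

Thus $g$ satisfies (3.2), and the proof of Theorem 1 gives (ii). Clearly, (ii) implies (iii).

Suppose now that (i) fails, and write $G(v)=\nabla_wk(v,v)$.

*Choice of coordinates.* There are $v_0,a\in H$ for which the operator

$$A=F'(v_0)+\langle a,\cdot\rangle\,G(v_0)$$

is not self-adjoint. Otherwise, the choice $a=0$ would show that $F'$ is everywhere self-adjoint, so that $F$ is potential. A nonzero $a$ orthogonal to $G(v_0)$ would then give $G(v_0)=0$.

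After a translation, we may assume that $v_0=0$. Put $G_0=G(0)$ and $S=(A-A^*)/2$. Choose orthonormal $e_1,e_2$ with $\omega=\langle Se_2,e_1\rangle>0$. For $j\ge3$, choose a unit vector $e_j$ orthogonal to all $e_i$ and $Se_i$ with $i<j$.

Put $e=e_3$. Identify the closed span of the remaining vectors with $H_1$, taking $e_1,e_2$ as the basis of $\mathbb R^2$. Then

$$\langle Sy,y'\rangle=\omega\langle Jy,y'\rangle\qquad\forall y,y'\in H_1 .$$

Take $Y$, $\Phi$, and $c$ from Lemma 1. Let $\mu(y)=\mu_0+\langle a,y\rangle$, with $\mu_0$ so large that $\mu\ge1$ on $Y$. Define

$$\Psi(y)=\omega\Phi(y)-\mu_0\langle G_0,y\rangle-\tfrac12\langle Ay,y\rangle,\qquad y\in H_1 .$$

Since $\mu(y)G_0+F'(0)y=\mu_0G_0+Ay$, inequality (5.1) yields

$$\langle\nabla\Psi(y)+\mu(y)G_0+F'(0)y,\ \hat y-y\rangle\le-\omega c.\tag{5.4}$$

*The constraint.* Let $Z=1+\sup_Y|\Psi|$. For $(y,z)$ and $(y',z')$ in $Y\times[-Z,3Z]$, put

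$$\sigma=\frac{\Psi(y)-z}{\mu(y')}+\frac{\Psi(y')-z'}{\mu(y)}+N|y-y'|^2 .$$

This function is symmetric. For fixed $(y,z)$, it is the sum of a linear function of $z'$ and a function of $y'$. The two fractions have uniformly bounded second derivatives in $y'$, so we can fix $N$ for which $\sigma$ is convex in $(y',z')$.

For a small $\rho>0$, let $\Omega$ consist of the points $v=\rho y+\rho^2ze$ with $(y,z)\in Y\times[-Z,3Z]$. Similarly, write $w=\rho y'+\rho^2z'e$. Let $C$ bound the norm of the second derivative of $k$ near $(0,0)$, and set

$$s(v,w)=\rho\,\sigma+C|v-w|^2 .$$

For small $\rho$, both $s$ and $g=s+k$ are Lipschitz and convex in $w$.

Put $b_0=F(0)-e$. As $\rho\to0$, uniformly in $(y,z)$ and $(y',z')$,

$$\rho^{-1}g(v,w)=\sigma+\langle G_0,y'-y\rangle+O(\rho),\tag{5.5}$$

$$\rho^{-2}\langle F(v)-b_0,w-v\rangle=z'-z+\langle F'(0)y,y'-y\rangle+o(1).\tag{5.6}$$

The choice $y'=y$, $z'=3Z$ gives $\sigma\le-2/\sup_Y\mu$. Hence $s$ and $g$ are regular for small $\rho$, and the pair $(\Omega,s)$ is admissible.

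*Absence of solutions.* A point $v$ is feasible exactly when $z\ge\Psi(y)$. Given such a point and a small $t>0$, put

$$y'=y+t(\hat y-y),\qquad z'=\Psi(y')+\mu(y)\big(N|y'-y|^2+\langle G_0,y'-y\rangle\big)+t^2 .$$

For small $t$ we have $|z'|\le Z$, and (5.4) gives

$$z'-z+\langle F'(0)y,y'-y\rangle\le-\omega ct+O(t^2)\le-\omega ct/2 .$$

These estimates are uniform in $(y,z)$ and do not involve $\rho$. Fix such a $t$.

By (5.5), $\rho^{-1}g(v,w)\le-t^2/\mu(y)+O(\rho)$. Together with (5.6), this shows that, for sufficiently small $\rho$, each feasible $v$ has a point $w\in K(v)$ with

$$\langle F(v)-b_0,w-v\rangle\le-\rho^2\omega ct/4 .$$

Therefore (1.1) has no solution when $|b-b_0|<\rho^2\omega ct/(4d)$, and (iii) fails. □

Two special cases deserve mention.

First, let $F(v)=v$ and $k(v,w)=\langle a,w-v\rangle$ with any $a\ne0$. Theorem 3 gives a problem that is unsolvable for a whole ball of right-hand sides. Its symmetrization is generically solvable by Theorem 1. Thus even a linear antisymmetric part cannot, in general, be discarded.

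Second, let $k=0$, and let $F$ be the identity plus an arbitrarily small skew-adjoint operator of rank two. Then (iii) fails. Hence, once convexity on the diagonal is dropped, strong monotonicity cannot replace potentiality.

## 6. A CONTROLLED PROCESS OF CONDITIONAL GRADIENT TYPE

We return to symmetric constraints. For $\varepsilon\ge0$, consider the feedback system

$$\frac{dv}{dt}+v=\bar v,\qquad\bar v\in\operatorname{Argmin}\{\langle F(v)-b,w-v\rangle+\varepsilon|w-v|\ \mid\ w\in K(v)\}.\tag{6.1}$$

Existence of trajectories is not guaranteed in infinite dimensions, so we work with the iterative version

$$v_{n+1}=v_n+t_n(\bar v_n-v_n),\qquad v_0\in\Omega,\tag{6.2}$$

where $\bar v_n$ is any minimizer in (6.1) for $v=v_n$. By weak compactness, a minimizer exists whenever $K(v_n)$ is nonempty, closed, and convex.

For $\varepsilon=0$, this is the Frank–Wolfe method [15] with a moving constraint set. The estimate of the objective below is the usual nonconvex one (cf. [16]). The estimate of the constraint is analogous to the analysis of fictitious play in games with identical interests [17]. The term $\varepsilon|w-v|$ is dry friction, a known means of obtaining paths of finite length [18].

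Put $M=\sup_\Omega h^+$ and $\Lambda=\sup_\Omega|F-b|$.

**Theorem 4.** *Let $g$ be symmetric, Lipschitz, and convex in $w$, and let all the sets $K(v)$ be nonempty. Let $F=\nabla f$ be Lipschitz on $\Omega$ with constant $L$.*

(a) *Let $\varepsilon=0$ and $t_n=1/\min\{n+1,N\}$, where $N$ is a positive integer. Then some $v_n$ with $n<N+N^2$ satisfies*

$$g(v_n,v_n)\le\frac MN,\qquad\langle F(v_n)-b,w-v_n\rangle\ge-\frac{\Lambda d+Ld^2/2}N\quad\forall w\in K(v_n).$$

(b) *Let $g$ be regular, $\varepsilon>0$, and $t_n=1/(n+1)$. Then $\sum|v_{n+1}-v_n|<\infty$. The limit of $v_n$ solves* (1.1) *for some right-hand side $b'$ with $|b'-b|\le\varepsilon$.*

**Proof.** Since $g(v_n,\bar v_n)\le0$, inequality (3.1) gives

$$h(v_{n+1})\le(1-t_n)^2h(v_n)+t_n^2M.\tag{6.3}$$

As long as $t_n=1/(n+1)$, this reads $(n+1)^2h(v_{n+1})\le n^2h(v_n)+M$. Hence $h(v_n)\le M/n$ for the corresponding $n\ge1$.

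Let $m(v)$ denote the minimum value in (6.1), and put $f_b=f-\langle b,\cdot\rangle$. The Lipschitz condition on $F$ yields

$$f_b(v_{n+1})\le f_b(v_n)+t_nm(v_n)-\varepsilon|v_{n+1}-v_n|+\tfrac12Ld^2t_n^2.\tag{6.4}$$

(a) We have $h(v_N)\le M/N$. By (6.3), this bound persists for all $n\ge N$, because $(1-t)^2t+t^2\le t$ for $t=1/N$. Summing (6.4) over $N\le n<N+N^2$, we obtain

$$\frac1N\sum_nm(v_n)\ge-\Lambda d-\frac{Ld^2}2 .$$

The largest of the $N^2$ terms gives the required estimate.

(b) Let $u,v\in\Omega$ and $\eta=g(v,u)^+$. If $w$ is the point provided by (1.2), then $u+\frac{\eta}{\eta+\delta}(w-u)\in K(v)$. Thus

$$\operatorname{dist}(u,K(v))\le\frac d\delta\,g(v,u)^+.\tag{6.5}$$

Taking $u=v=v_n$, we find that $m(v_n)\le C_1/n$ for $n\ge1$, where $C_1=(\Lambda+\varepsilon)dM/\delta$. Rewrite (6.4) as

$$\varepsilon|v_{n+1}-v_n|+t_n\Big(\frac{C_1}n-m(v_n)\Big)\le f_b(v_n)-f_b(v_{n+1})+\frac{C_1t_n}n+\frac12Ld^2t_n^2 .$$

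Both terms on the left are nonnegative, and the right-hand side has bounded partial sums. Hence the path has finite length, and $v_n$ converges in norm to a point $v^*$ with $h(v^*)\le0$. Since $\sum t_n=\infty$, we also have $m(v_n)\to0$ along a subsequence.

Let $w\in K(v^*)$. By (6.5), there are $w_n\in K(v_n)$ with $w_n\to w$. Substituting them into the minimization problem in (6.1) and passing to the limit along the subsequence, we obtain

$$\langle F(v^*)-b,w-v^*\rangle+\varepsilon|w-v^*|\ge0 .$$

Thus $w=v^*$ minimizes the left-hand side on the convex set $K(v^*)$. By the sum rule for subdifferentials, there is a vector $u$ with $|u|\le\varepsilon$ such that

$$\langle F(v^*)-b+u,w-v^*\rangle\ge0\qquad\forall w\in K(v^*).$$

It remains to put $b'=b-u$. □

The bounds in (a) do not depend on the dimension and require no constraint qualification. In particular, they hold for the constraint of Theorem 2, which has approximate solutions of every accuracy but no feasible point. The same example shows that the uniform condition (1.2) in (b) cannot be replaced by the pointwise one.

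## REFERENCES

1. Antipin, A.S., *Differential Equations*, 2000, vol. 36, No. 11, pp. 1587–1596.
2. Facchinei, F., Kanzow, C., and Sagratella, S., *Math. Programming*, 2014, vol. 144, pp. 369–412.
3. Aussel, D. and Sagratella, S., *Math. Methods Oper. Res.*, 2017, vol. 85, pp. 3–18.
4. Aussel, D. and Chaipunya, P., *Variational and Quasi-Variational Inequalities under Local Reproducibility: Solution Concept and Applications*, arXiv:2402.02115.
5. Benyamini, Y. and Sternfeld, Y., *Proc. Amer. Math. Soc.*, 1983, vol. 88, pp. 439–445.
6. Lin, P.K. and Sternfeld, Y., *Proc. Amer. Math. Soc.*, 1985, vol. 93, pp. 633–639.
7. Baiocchi, C. and Capelo, A., *Variational and Quasivariational Inequalities*, New York: John Wiley, 1984.
8. Nesterov, Yu. and Scrimali, L., *Discrete Contin. Dyn. Syst.*, 2011, vol. 31, pp. 1383–1396.
9. Wachsmuth, G., *Elliptic Quasi-Variational Inequalities under a Smallness Assumption: Uniqueness, Differential Stability and Optimal Control*, arXiv:1909.02934.
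10. Kanzow, C. and Steck, D., *Quasi-Variational Inequalities in Banach Spaces: Theory and Augmented Lagrangian Methods*, arXiv:1810.00406.
11. Ekeland, I., *J. Math. Anal. Appl.*, 1974, vol. 47, pp. 324–353.
12. Asplund, E., *Acta Math.*, 1968, vol. 121, pp. 31–47.
13. Stegall, C., *Math. Ann.*, 1978, vol. 236, pp. 171–176.
14. Šverák, V., *Arch. Rational Mech. Anal.*, 1992, vol. 119, pp. 293–300.
15. Frank, M. and Wolfe, P., *Naval Res. Logist. Quart.*, 1956, vol. 3, pp. 95–110.
16. Lacoste-Julien, S., *Convergence Rate of Frank–Wolfe for Non-Convex Objectives*, arXiv:1607.00345.
17. Monderer, D. and Shapley, L.S., *J. Econom. Theory*, 1996, vol. 68, pp. 258–265.
18. Adly, S. and Attouch, H., *SIAM J. Optim.*, 2020, vol. 30, pp. 2134–2162.
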